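\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\m}{\mathbf{m}}

\title{A Short Proof of the $p$-Value Bound\\ for Local Network Motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small pattern is locally over-represented in a network when an occurrence of
one of its subpatterns can be completed in unexpectedly many ways. Birmel\'e
bounded the $p$-value of this event by combining a Chen--Stein tail estimate
with a concentration inequality. We prove the same bound, with the same
statistic and constants, without quoting either result. Both ranges of the
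statistic come from one elementary convexity inequality, applied to two explicit
sequences. The only estimate we quote is Stirling's lower bound on the
factorial, and we show that the theorem in turn implies it.
\end{abstract}

\section{Introduction}

Networks are often described through their \emph{motifs}, the small patterns
that they contain more often than a random graph would \citep{Milo}. A count over
the whole network does not show whether the occurrences are scattered or gathered
around a few vertices. To detect the second situation, \citet{B09} fixes an
occurrence of a subpattern and counts the vertices that complete it to the full
pattern. When the edges are independent, this count is a sum $S$ of independent
Bernoulli variables, and the Chernoff bound provides a test that needs no
simulation.

\citet{B10} strengthens this test by inserting an explicit factor $h\le 1$ in the
Chernoff bound. His main result, Theorem~2.2 of that paper, states that the
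maximum of the resulting scores over the network reaches $t$ with probability at
most $e^{-t}$ times the expected number of occurrences of the subpattern. The
difficulty lies in the factor $h$. Let $Y$ be a Poisson variable with mean
$\lambda=\E S$. The original proof quotes the inequality
\begin{equation}\label{stein}
\Pb(S\ge K)\le \frac{K-\lambda}{K-2\lambda}\,\Pb(Y\ge K),\qquad K>2\lambda,
\end{equation}
which is obtained by the Chen--Stein method in \citet[Theorem~2.R]{BHJ}. It then
estimates the Poisson tail, treats the smaller deviations with a concentration
inequality from \citet{McD}, joins the two bounds and inverts the result.

Other comparisons of tails are available. The extremal theorem of \citet{H56},
together with the inequalities of \citet{AS}, gives $\Pb(S\ge K)\le\Pb(Y\ge K)$
for integers $K\ge\lambda+1$. This can replace \eqref{stein} when $K\ge2$, but it
moves the work into an optimization over all the Bernoulli parameters.

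The method closest to ours is that of \citet{Ben}, who credits Eaton and Pinelis;
see also \citet{Pin} and \citet{PRW}. It bounds the indicator of the tail by a
convex function and compares expectations of that function. Bentkus then returns
to a binomial tail at the price of a factor $e$, whereas the theorem considered
here leaves no room for a constant factor.
\medskip

The contribution of this note is a short proof of Birmel\'e's theorem in which
tails are never compared. It has three steps:
\begin{itemize}
\item Replacing $S$ by $Y$ cannot decrease the expectation of a convex function.
This is a classical example of the convex order \citep[see][for the general
theory]{SS}, and its proof takes a few lines.
\item Two convex sequences are substituted in that inequality. A geometric
sequence gives the Chernoff bound, as usual. The sequence
$0,\dots,0,1,2,4,8,\dots$ gives exactly the factor $h$.
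\item The bound is applied at the smallest count whose score reaches $t$, and
summed over the positions as in the original proof. Working at that integer
removes the rounding and the inversion.
\end{itemize}
The tools are standard. What we add is the choice of the second sequence, which
makes \eqref{stein} and its substitutes unnecessary.

Section~\ref{methods} contains the definitions and the whole proof.
Section~\ref{lower} shows that the constants cannot be obtained from anything
weaker than Stirling's inequality. The appendices contain two examples, which the
proof does not use.

\section{Methods}\label{methods}

\subsection{Patterns and positions}

Graphs are directed and may have loops and opposite edges; the undirected case is
treated in the same way. Fix a \emph{pattern} $\m$, that is, a graph on $k$
vertices, and a \emph{deletion class} $C$, that is, an orbit of its automorphism
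group. Let $\m'$ be the subpattern left when one vertex of $C$ is removed.

Let $G$ be a graph on $\{1,\dots,n\}$. A \emph{position} $U$ is a copy of $\m'$
drawn on $k-1$ of these vertices. Equivalently, it is a list of $k-1$ distinct
vertices indexed by those of $\m'$, taken up to the automorphisms of $\m'$. We
write $A_U=\{G[U]\sim\m'\}$ for the event that $G$ induces this copy on the
vertices of $U$. The number of occurrences of $\m'$ in $G$ is thus
\[
N(\m')=\sum_U \mathbf 1_{A_U}.
\]
On $A_U$, a vertex $v\notin U$ \emph{extends} $U$ if $G$ induces on $U\cup\{v\}$ a
copy of $\m$ in which $v$ belongs to the class $C$. Let $N_U$ be the number of
such vertices, with $N_U=0$ outside $A_U$.

\subsection{The null model}

The edge indicators $X_{uv}$ of $G$ are independent Bernoulli variables. Their
parameters are arbitrary, so the blockmodel with fixed classes of \citet{B10} is
included. Put
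\[
\lambda_U=\E(N_U\mid A_U),\qquad \Delta_U=\frac{N_U-\lambda_U}{\lambda_U}.
\]
Positions with $\Pb(A_U)=0$ or $\lambda_U=0$ are left out, since $N_U=0$ almost
surely there and $\Delta_U$ is undefined. An empty maximum is read as $0$.

Given $A_U$, the edges inside $U$ are fixed. Whether $v$ extends $U$ then depends
only on $X_{vv}$ and on $X_{uv},X_{vu}$ for $u\in U$. These families of variables
are disjoint from one another and from the family that determines $A_U$. Hence
\begin{equation}\label{indep}
\text{given $A_U$, the count $N_U$ is a sum of independent Bernoulli variables.}
\end{equation}

This property is also the starting point of the original proof, and we use
nothing else about the model. Our argument therefore covers any other convention
on positions or extensions under which \eqref{indep} holds.
Appendix~\ref{appA} explains why a position must in general record its edges.

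\subsection{The bound at one position}\label{localsec}

We recall Birmel\'e's score. For $\lambda>0$, let
$s_\lambda=1+(1+\sqrt{1+16\pi\lambda})/(4\pi\lambda)$. For $s>0$, let
\begin{gather*}
h(\lambda,s)=
\begin{cases}
1 & \text{if } s\le s_\lambda,\\[2pt]
\dfrac{\sqrt{s+1}}{\sqrt{2\pi\lambda}\,(s-1)} & \text{if } s>s_\lambda,
\end{cases}\\[4pt]
g(\lambda,s)=\lambda\big((1+s)\log(1+s)-s\big)-\log h(\lambda,s).
\end{gather*}
Only an excess over the mean is scored, so we set $g(\lambda,s)=0$ for $s\le0$.

Call a sequence $f:\{0,1,2,\dots\}\to[0,\infty)$ \emph{convex} if its increments
$f(j+1)-f(j)$ are nondecreasing.

\begin{lemma}\label{convex}
Let $S$ be a finite sum of independent Bernoulli variables and $Y$ a Poisson
variable with the same mean. Then $\E f(S)\le\E f(Y)$ for every convex sequence
$f$.
\end{lemma}

\begin{proof}
For all integers $r,j\ge0$,
\[
f(r+j)\ge f(r)+j\,\big(f(r+1)-f(r)\big),
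\]
with equality when $j$ is $0$ or $1$. The right-hand side is affine in $j$. Hence
$\E f(r+J)\ge\E f(r+I)$ whenever $I$ is Bernoulli and $J$ is Poisson with the
same mean. Replace the terms of $S$, one at a time, by independent Poisson
variables with the same means. Conditioning on the sum $r$ of the other terms
shows that no replacement decreases the expectation of $f$. The final sum has the
law of $Y$.
\end{proof}

Let $S$ and $Y$ be as in the lemma, with mean $\lambda>0$. Fix an integer
$K>\lambda$ and write
\[
z=\frac K\lambda=1+s,\qquad
B=e^{K-\lambda}z^{-K}=e^{-\lambda((1+s)\log(1+s)-s)}.
\]
If $f$ is convex and $f(j)\ge1$ for all $j\ge K$, then
$\Pb(S\ge K)\le\E f(S)\le\E f(Y)$. We choose $f$ according to the two cases in
the definition of $h$.
\medskip

\noindent\emph{If $s\le s_\lambda$}, take $f(j)=z^{j-K}$. Then
\[
\E f(Y)=z^{-K}e^{\lambda(z-1)}=B=h(\lambda,s)\,B.
\]

\noindent\emph{If $s>s_\lambda$}, then $z>2$. Take $f(j)=0$ for $j<K$ and
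$f(j)=2^{j-K}$ for $j\ge K$. This sequence is convex, its increments being
$0,\dots,0,1,1,2,4,\dots$ From $(K+i)!\ge K!\,K^i$ and Stirling's inequality
\citep{Rob},
\begin{equation}\label{stirling}
K!\ge\sqrt{2\pi K}\,(K/e)^K\qquad(K\ge1),
\end{equation}
we get, for every $i\ge0$,
\begin{equation}\label{mass}
\Pb(Y=K+i)\le \frac{e^{-\lambda}\lambda^K}{K!}\,z^{-i}
\le\frac{B}{\sqrt{2\pi K}}\,z^{-i}.
\end{equation}
Therefore
\[
\E f(Y)\le\frac{B}{\sqrt{2\pi K}}\sum_{i\ge0}\Big(\frac2z\Big)^i
=\frac{B}{\sqrt{2\pi\lambda z}}\cdot\frac{z}{z-2}
=h(\lambda,s)\,B.
\]

Since $h(\lambda,s)B=e^{-g(\lambda,s)}$, the two cases prove the local bound.

\begin{thm}\label{localthm}
Let $S$ be a finite sum of independent Bernoulli variables, with
$\E S=\lambda>0$. For every integer $K>\lambda$,
\[
\Pb(S\ge K)\le e^{-g(\lambda,\,K/\lambda-1)}.
\]
\end{thm}

\subsection{The bound over the whole network}

Fix $t>0$ and a position $U$. Let $K$ be the smallest nonnegative integer such
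that $g(\lambda_U,K/\lambda_U-1)\ge t$; it exists because $g(\lambda_U,s)$ tends
to infinity with $s$. As $t>0$, we have $K>\lambda_U>0$. By the choice of $K$,
the event $g(\lambda_U,\Delta_U)\ge t$ implies $N_U\ge K$, which implies $A_U$.
Property \eqref{indep} and Theorem~\ref{localthm} now give
\begin{equation}\label{oneU}
\Pb\big(g(\lambda_U,\Delta_U)\ge t\big)
\le\Pb(A_U)\,\Pb(N_U\ge K\mid A_U)\le\Pb(A_U)\,e^{-t}.
\end{equation}
Summing over $U$ and using $\sum_U\Pb(A_U)\le\E N(\m')$ completes the proof of
the main theorem.

\begin{thm}[{\citealp[Theorem~2.2]{B10}}]\label{main}
For every pattern $\m$, every subpattern $(C,\m')$ and every $t>0$,
\begin{equation}\label{global}
\Pb\Big(\max_U g(\lambda_U,\Delta_U)\ge t\Big)\le\E N(\m')\,e^{-t}.
\end{equation}
\end{thm}

Two further statements follow from the same lines. First, $h(\lambda,\cdot)$ is
nonincreasing, because its second expression decreases on $(1,\infty)$ and equals
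$1$ at $s_\lambda$. So $g(\lambda,\cdot)$ is positive and increasing on
$(0,\infty)$. Taking $t=g(\lambda_U,s)$ in \eqref{oneU} yields
\[
\Pb(\Delta_U\ge s)\le\Pb(A_U)\,e^{-g(\lambda_U,s)}\qquad\text{for every real }s>0,
\]
which is Theorem~2.1 of \citet{B10}.

Second, the doubling sequence may be replaced by $f(j)=\max(0,j-K+1)$, one of the
functions used by \citet{Ben}. By \eqref{mass}, the series to be summed is then
$\sum_{i\ge0}(i+1)z^{-i}=z^2/(z-1)^2$, which converges for all $z>1$.
Theorems~\ref{localthm} and~\ref{main} thus remain true when $h$ is replaced by
\[
\min\Big(1,\ \frac{(1+s)^{3/2}}{\sqrt{2\pi\lambda}\;s^2}\Big).
\]
This factor never exceeds $h(\lambda,s)$, and it equals $(1-s^{-2})h(\lambda,s)$
for $s>s_\lambda$.

\section{Lower bound}\label{lower}

Inequality \eqref{stirling} is the only estimate that we have not proved. The
following proposition shows that it is already contained in the statement of
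Theorem~\ref{main}.

\begin{prop}\label{sharp}
Let $\rho$ be the supremum of the ratio of the left-hand side of \eqref{global}
to its right-hand side, over all $t>0$ and all blockmodels, patterns and
subpatterns with $\E N(\m')>0$. Then, for every integer $K\ge1$,
\[
\rho\ge\frac{\sqrt{2\pi K}\,(K/e)^K}{K!}.
\]
\end{prop}

The proof is given in Appendix~\ref{appB}. It uses a binomial count with
vanishing mean, for which the Chernoff bound is known to be too large by the
factor $\sqrt{2\pi K}$ as $K$ grows \citep[see][]{Syl}. Tightness for sparse
graphs is studied in \citet[Section~3]{B10}.

Theorem~\ref{main} says that $\rho\le1$, so any proof of it also proves
\eqref{stirling} for every $K$. Moreover, letting $K\to\infty$ and using
Stirling's formula gives $\rho=1$. The right-hand side of \eqref{global}
therefore cannot be multiplied by a constant smaller than $1$.

\section{Conclusion}

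The $p$-value bound for local motifs follows from a convexity inequality, a
geometric series and Stirling's inequality. The two cases in the definition of
the score correspond to two convex majorants of the same indicator. The
restriction $K>2\lambda$, which the original proof inherits from the Chen--Stein
method, appears here as the condition under which the geometric series converges.

\begin{thebibliography}{99}

\bibitem[Anderson and Samuels(1967)]{AS}
Anderson, T.~W. and Samuels, S.~M. (1967).
Some inequalities among binomial and Poisson probabilities.
\emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} \textbf{1}, 1--12.

\bibitem[Barbour, Holst and Janson(1992)]{BHJ}
Barbour, A.~D., Holst, L. and Janson, S. (1992).
\emph{Poisson Approximation}. Oxford University Press.

\bibitem[Bentkus(2004)]{Ben}
Bentkus, V. (2004). On Hoeffding's inequalities.
\emph{Ann. Probab.} \textbf{32}, 1650--1673.

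\bibitem[Birmel\'e(2009)]{B09}
Birmel\'e, E. (2009). Detection of network motifs by local concentration.
arXiv:0904.0365.

\bibitem[Birmel\'e(2010)]{B10}
Birmel\'e, E. (2010). Detecting local network motifs. arXiv:1007.1410.
Published in \emph{Electron. J. Stat.} \textbf{6} (2012). Our references are to
the arXiv version.

\bibitem[Hoeffding(1956)]{H56}
Hoeffding, W. (1956). On the distribution of the number of successes in
independent trials. \emph{Ann. Math. Statist.} \textbf{27}, 713--721.

\bibitem[McDiarmid(1998)]{McD}
McDiarmid, C. (1998). Concentration. In \emph{Probabilistic Methods for
Algorithmic Discrete Mathematics}, 195--248. Springer.

\bibitem[Milo et~al.(2002)]{Milo}
Milo, R., Shen-Orr, S., Itzkovitz, S., Kashtan, N., Chklovskii, D. and Alon, U.
(2002). Network motifs: simple building blocks of complex networks.
\emph{Science} \textbf{298}, 824--827.

\bibitem[Pelekis, Ramon and Wang(2015)]{PRW}
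Pelekis, C., Ramon, J. and Wang, Y. (2015). On the Bernstein--Hoeffding method.
arXiv:1503.02284.

\bibitem[Pinelis(2009)]{Pin}
Pinelis, I. (2009). On the Bennett--Hoeffding inequality. arXiv:0902.4058.

\bibitem[Robbins(1955)]{Rob}
Robbins, H. (1955). A remark on Stirling's formula.
\emph{Amer. Math. Monthly} \textbf{62}, 26--29.

\bibitem[Shaked and Shanthikumar(2007)]{SS}
Shaked, M. and Shanthikumar, J.~G. (2007). \emph{Stochastic Orders}. Springer.

\bibitem[Sylvester(2020)]{Syl}
Sylvester, J. (2020). A short note on binomial tails for vanishing mean.
Note, University of Cambridge.

\end{thebibliography}

\appendix

\section{Why a position records its edges}\label{appA}

\citet{B10} introduces a position as a list of sets of vertices, one set for each
deletion class, and afterwards writes it as a list of vertices. We have used
lists of vertices, as does \citet{B09}. The two descriptions agree when the sets
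determine the edges of the copy. When they do not, and $\lambda_U$ is averaged
over the possible copies, both \eqref{indep} and \eqref{global} can fail.

Let $\m'$ be the cycle $a\to b\to c\to a$, which has a single deletion class. Let
$\m$ be obtained by adding a vertex $d$ and the edges $a\to d\to b$, with
$C=\{d\}$. In $G$, give probability $1/2$ to each of the six edges between
distinct vertices of $\{1,2,3\}$. Give probability $1$ to the edges $1\to v$ and
$v\to2$ for $v\ge4$, and probability $0$ to all other edges.

The set $U=\{1,2,3\}$ induces each of the two cycles with probability $1/64$. The
cycle containing $1\to2$ has $n-3$ extensions and the other has none. If they are
merged into one position, then $\lambda_U=(n-3)/2$, and with probability $1/64$
the score is
\[
g(\lambda_U,1)=(n-3)\big(\log2-\tfrac12\big).
\]
At this value of $t$, the right-hand side of \eqref{global} is at most
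$n^3e^{-t}$, which tends to $0$. The two cycles must therefore be treated as
different positions.

\section{Proof of the lower bound}\label{appB}

Let $\m'$ be a single vertex with a loop. Let $\m$ consist of that vertex and an
edge from it to a second, loopless vertex, which forms the class $C$. Fix an
integer $K\ge1$ and $0<\lambda<1$. In $G$, give probability $1$ to the loop at
vertex $1$, probability $\lambda/(n-1)$ to each edge $1\to v$ with $v\ne1$, and
probability $0$ to all other edges. Then $N(\m')=1$, and at the only position
that occurs, $N_U$ is binomial with mean $\lambda$.

Take $t=g(\lambda,K/\lambda-1)$. The left-hand side of \eqref{global} is at least
$\Pb(N_U=K)$, which tends to $e^{-\lambda}\lambda^K/K!$ as $n\to\infty$. Since
$\lambda s_\lambda\to1/(2\pi)<K$ as $\lambda\to0$, we have
$K/\lambda-1>s_\lambda$ for small $\lambda$. The right-hand side of
\eqref{global} is then
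\[
e^{-t}=\frac{e^{K-\lambda}(\lambda/K)^K}{\sqrt{2\pi K}\,(1-2\lambda/K)}.
\]
Hence $\rho\ge(1-2\lambda/K)\sqrt{2\pi K}\,(K/e)^K/K!$, and letting
$\lambda\to0$ proves Proposition~\ref{sharp}. \qed

\end{document}
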